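# Bounded Independence, Short Refutations, and Conditional Lower Bounds for Explicit Embeddings into L1

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Indyk gave an explicit embedding of $l_2^d$ into $l_1^m$ with distortion $1+\epsilon$ and $m=d^{1+o(1)}$. Random sampling achieves these parameters for every $d$-dimensional subspace of $l_1^N$. We show that the general statement cannot be derandomized, unless random constraint satisfaction problems have unexpectedly short refutations.

Assume that random instances of predicates supporting $K$-wise uniform distributions, with $n^{\gamma K}$ constraints, have no short certificates of being far from satisfiable, for some fixed $\gamma>0$ and all large $K$. Then no deterministic or Las Vegas polynomial-time algorithm achieves *any* constant distortion in *any* dimension polynomial in $d$. A weaker hypothesis rules out distortion $1+\epsilon$ for all $\epsilon$ in dimension $O_\epsilon(d^C)$ with $C$ fixed, in every $l_p$ with $p$ not an even integer.

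The main step is unconditional: for every constant $\Lambda$, a $\Lambda t$-wise uniform distribution can shrink the $L_1$ norm of a polynomial of degree $t$ by a factor exponential in $t$.

**Keywords:** norm embeddings, derandomization, bounded independence, refutation

## 1. INTRODUCTION

Most low-dimensional embeddings of normed spaces are found by the probabilistic method. A central example is due to Schechtman [28], Bourgain, Lindenstrauss and Milman [6], and Talagrand [31]: every $d$-dimensional subspace of $l_1^N$ embeds into $l_1^m$ with distortion $1+\epsilon$ and $m=O_\epsilon(d\log d)$. It suffices to sample coordinates with probabilities that can be computed efficiently [10].

The corresponding algorithmic problem, for fixed $1\le p<\infty$, is the following. A *reduction for $l_p$ with distortion $D$ and dimension $m(d)$* receives an integer $N\times d$ matrix $A$. It returns a rational matrix $B$ with at most $m(d)$ rows such that

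$$\|Av\|_p\le\|Bv\|_p\le D\|Av\|_p\qquad\text{for all }v\in\mathbb R^d .$$

The rows of $B$ need not be related to those of $A$.

We call an algorithm *errorless* if it runs in time polynomial in the input length and never returns a wrong answer. It may toss coins and may report failure, provided that on each input at least one run succeeds. Deterministic and Las Vegas algorithms are errorless. Random sampling is not, because a bad sample goes undetected.

Randomness has been removed in two important cases (see Figure 1). The first is the Euclidean guest space. Here 4-wise independence gives constant distortion in $l_1^{O(d^2)}$ [27, 23], and Indyk [20] obtained distortion $1+\epsilon$ in dimension $d^{1+o(1)}$. The second is the case of even $p$. Here the algorithm of Batson, Spielman and Srivastava [4] reduces every subspace to dimension $O_\epsilon(d^{p/2})$ [29]. It is natural to ask for a common generalization: a deterministic algorithm for all subspaces of $l_1$.

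| Guest space | Distortion | Dimension | Reference | Algorithm |
|---|---|---|---|---|
| $l_2^d$ | $\sqrt3$ | $O(d^2)$ | [27, 23] | deterministic |
| $l_2^d$ | $1+\epsilon$ | $d^{1+o(1)}$ | [20] | deterministic |
| any subspace | $1+\epsilon$ | $O_\epsilon(d\log d)$ | [31, 10] | Monte Carlo |
| any subspace | $O(\sqrt d)$ | $d^{1+o(1)}$ | Lewis weights [10] with [20] | deterministic |
| any subspace | $1+\epsilon$, all $\epsilon$ | $O_\epsilon(d^C)$, $C$ fixed | this paper | no errorless one, under Hypothesis 1.1 |
| any subspace | any constant | any polynomial | this paper | no errorless one, under Hypothesis 1.2 |

*Figure 1: Polynomial-time embeddings of $d$-dimensional subspaces of $L_1$ into $l_1^m$.*

We give a conditional negative answer. Some hypothesis is unavoidable, since a good sample can be found deterministically if P = NP. Our hypotheses concern random instances of a fixed Boolean predicate $P$ on $n$ variables.

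The *value* of an instance is the largest fraction of its constraints that one assignment satisfies. We write $\bar P$ for the fraction of inputs accepted by $P$. A property has *short certificates* if a sound nondeterministic polynomial-time verifier confirms it for a $1-o(1)$ fraction of the instances. Section 2 gives the details.

**Hypothesis 1.1.** *There are arbitrarily large $a$ such that, for some predicate $P$ and some $\eta>0$, random $P$-instances with $\lceil n^a\rceil$ constraints have no short certificates of value at most $\bar P+\eta$.*

**Hypothesis 1.2.** *There is $\gamma>0$ such that the following holds for all large $K$. If $P$ supports a $K$-wise uniform distribution and $\eta>0$, then random $P$-instances with $\lceil n^{\gamma K}\rceil$ constraints have no short certificates of value at most $1-\eta$.*

Hypothesis 1.1 holds, for example, if for every $a$ there is a $k$ such that random $k$-SAT with $n^a$ clauses has no short proofs of unsatisfiability. This is the nondeterministic form of the assumption of [12]. The known proofs need more than $n^{(k-1)/2}$ clauses [15, 17].

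Hypothesis 1.2 is stronger, and we have not seen it stated in exactly this form. It is a nondeterministic version of the conjecture that semidefinite programming is optimal for random constraint satisfaction (cf. [14, 3]), and it allows any constant-factor loss in the exponent. The known algorithms need about $n^{(K+1)/2}$ constraints or more [1]. For $\gamma<1/2$, sum-of-squares proofs provably need degree $n^{\Omega(1)}$ [21].

**Theorem 1.3.** *Suppose that, for some constants $D$ and $C$, there is an errorless reduction for $l_1$ with distortion $D$ and dimension $O(d^C)$. Then Hypothesis 1.2 is false.*

For distortion close to 1 the weaker hypothesis is enough, and the result covers every exponent not handled by [4, 29].

**Theorem 1.4.** *Let $p\ge1$ not be an even integer, and let $C\ge1$. Suppose that for every $\epsilon>0$ there is an errorless reduction for $l_p$ with distortion $1+\epsilon$ and dimension $O_\epsilon(d^C)$. Then for every $a>C+1$, every predicate $P$ and every $\eta>0$, random $P$-instances with $\lceil n^a\rceil$ constraints have short certificates of value at most $\bar P+\eta$. In particular, Hypothesis 1.1 is false.*

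Thus, under Hypothesis 1.1, almost isometric deterministic reductions to a fixed polynomial dimension exist *if and only if $p$ is an even integer*.

The bound is sharper for *row selection*, which is the form taken by both sampling and [4]. Here the algorithm returns weights $w_i\ge0$, few of them nonzero, such that for all $v$

$$\|Av\|_p^p\le\sum_i w_i|(Av)_i|^p\le(1+\epsilon)\|Av\|_p^p .$$

**Theorem 1.5.** *Let $p\ge1$ not be an even integer, and let $C\ge1$. Suppose that for every $\epsilon>0$ there is an errorless row selection algorithm with $O_\epsilon(d^C)$ nonzero weights. Then for every $P$ and $\eta>0$ there is a constant $\Delta$ such that random $P$-instances with $\lceil\Delta n^C\rceil$ constraints have short certificates of value at most $\bar P+\eta$.*

For $1<p<2$, weights with support $O_{p,\epsilon}(d)$ exist [11]. An errorless algorithm that finds them would give short refutations of random 3-SAT at constant density. This would disprove the nondeterministic form of Feige's hypothesis [14], a conjecture attributed to O'Donnell in [18].

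The preprint [9] announces deterministic row selection for all $p$. We have not verified that claim and do not use it. By Theorem 1.5, such an algorithm with a fixed polynomial size bound would disprove Hypothesis 1.1.

Our theorems concern algorithms that handle all subspaces. They do not obstruct an explicit embedding of the single space $l_2^d$ into $l_1^{O(d)}$.

### 1.1 Applications

The function $v\mapsto\|Av\|_1$ is the support function of the zonotope generated by the rows of $A$. So, under Hypothesis 1.2, no errorless algorithm approximates every zonotope in $\mathbb R^d$ within a constant factor by one with $d^{O(1)}$ generators.

The same holds for coresets for $l_1$ regression that preserve the cost of every solution. By homogeneity and continuity, such a coreset is a reduction for the matrix augmented by the response vector.

The method also applies to $\epsilon$-approximations of point sets with respect to halfspaces in $\mathbb R^d$. A random sample of size $O(d/\epsilon^2)$ works, whereas the deterministic construction of [7] takes time exponential in $d$. Corollary 5.3 shows that an errorless construction of size $O_\epsilon(d^C)$ would refute random $k$-SAT with $n^{C+1}$ clauses for every $k$.

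### 1.2 Our techniques

The proof has two steps.

**From an algorithm to certificates.** We encode an instance as a matrix, so that the norms of certain test vectors record how the assignments behave. If two instances receive the same output from an errorless reduction, then the two runs *prove* that all assignments behave similarly on both.

The output is much shorter than the instance, so one output is shared by many instances. By concentration of measure, almost every instance can be moved into that set by changing a few signs. We do this for the given instance and for each of its global sign changes. On average over these sign changes, every assignment behaves like a random one, and the refutation follows. With a simple encoding, this gives Theorems 1.4 and 1.5.

**A large gap.** For Theorem 1.3, a satisfying assignment must change a norm by a large factor. Tensor powers alone just fail to provide this. For even $k$, fixing the parity of $k$ signs changes the expected absolute value of their sum by a relative amount $1/(k-1)$. A large gap then needs a tensor power $t\gg k$, and the dimension $n^t$ exceeds the number of constraints. The following unconditional theorem removes this obstacle.

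**Theorem 1.6.** *For every integer $\Lambda\ge1$ there are an integer $k$ and a constant $c>0$ with the following property. Let*

$$F(y)=\prod_{j=1}^t\big(y_{j,1}+\dots+y_{j,k}\big).$$

*For all large $t$ there is a $\Lambda t$-wise uniform distribution $\mu$ on $\{\pm1\}^{tk}$ such that*

$$\mathbb E_\mu|F|\le e^{-ct}\,\mathbb E|F| .$$

In particular, the argument of [27, 23], which uses 4-wise independence for linear forms, has no constant-distortion analogue using $O(t)$-wise independence for degree $t$.

The idea is to use the corner of $|x|$ at many scales. Under the measure with density proportional to $|F|$, about $t/\omega^2$ of the normalized factors have size about $1/\omega$. A polynomial needs degree about $\omega^2$ to resolve the corner of one such factor. Each dyadic scale therefore costs degree about $t$. The costs of different scales add up, although all scales use the same $t$ factors.

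**Earlier work.** The closest results show that *range avoidance*, another search problem that is easy with randomness, is conditionally hard for deterministic algorithms. This was proved by Ilango, Li and Williams [19], and under nondeterministic hardness assumptions by Chen and Li [8] and by Ren, Wang and Zhong [26].

Deriving certificates from compression goes back to the lower bounds for exact kernels [16, 13]. Those arguments need the output to be sensitive to a tiny part of the input, which fails for approximate reductions. The special role of even $p$ also appears in the information-theoretic sketching bounds of [22]. Estimating the distortion of a given subspace [5] is a different problem. Section 4 uses a variant of the composition of dual polynomials (see [30]).

## 2. PRELIMINARIES

Expectations without a subscript are uniform over the cube. We write $\bar g=\mathbb E g$, and $\circ$ for the coordinatewise product. A distribution on $\{\pm1\}^k$ is *$K$-wise uniform* if every polynomial of degree at most $K$ has the same expectation under it as under the uniform distribution.

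A *predicate* is a set $P\subset\{\pm1\}^k$. It *supports* a distribution $\mu$ if $\mu(P)=1$.

An *instance* $I$ with $n$ variables and $M$ constraints consists of *scopes* $T_1,\dots,T_M$ and *signs* $b_1,\dots,b_M\in\{\pm1\}^k$. Each scope is an ordered $k$-tuple of distinct elements of $[n]$. An assignment $x\in\{\pm1\}^n$ satisfies constraint $e$ if $b_e\circ x_{T_e}\in P$. In a random instance, all scopes and signs are independent and uniform. For $g:\{\pm1\}^k\to[0,\infty)$ put

$$g_I(x)=\frac1M\sum_{e=1}^M g(b_e\circ x_{T_e}).$$

The arity $k$, the predicate and $g$ are fixed while $n\to\infty$.

A property of instances with $M=M(n)$ constraints has *short certificates* if there is a deterministic polynomial-time verifier, reading an instance and a certificate of polynomial length, such that:

- no certificate is accepted for an instance without the property;
- for a random instance, some certificate is accepted with probability $1-o(1)$.

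We use Hoeffding's inequality and two other standard facts.

**Fact 2.1** ([24]). *If a function $f$ of $M$ independent variables changes by at most 1 when one variable changes, then $\Pr[f\ge\mathbb Ef+u]$ and $\Pr[f\le\mathbb Ef-u]$ are both at most $e^{-2u^2/M}$, for every $u\ge0$.*

**Fact 2.2** ([25], Theorems 9.21 and 9.22). *A polynomial $Q$ of degree at most $K$ on the cube satisfies $\mathbb EQ^4\le9^K(\mathbb EQ^2)^2$ and $(\mathbb EQ^2)^{1/2}\le e^K\,\mathbb E|Q|$.*

## 3. SUMMARIES AND CERTIFICATES

**Definition 3.1.** *A $(D,\delta)$-summary for $g$ is a polynomial-time algorithm that maps an instance to a string. It may toss coins and may fail, but it has a successful run on every instance. For every fixed list of $M$ scopes we require:*

1. *If runs on $I$ and $I'$ return the same string, then $g_I(x)\le D\,g_{I'}(x)+\delta$ for all $x\in\{\pm1\}^n$.*
2. *Over all signs and all runs, at most $e^{\delta^2M/2}$ different strings are returned.*

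**Lemma 3.2.** *Let $D\ge1$ and $\delta>0$ be fixed, with $\delta$ rational, and let $M\to\infty$. If $g$ has a $(D,\delta)$-summary for all large $n$, then the following property has short certificates:*

$$\min_x g_I(x)\ \ge\ \frac{\bar g-\delta-(D+1)\,\delta\,\|g\|_\infty}{D}.$$

**Proof.** For $u\in\{\pm1\}^k$, let $I^u$ be the instance obtained from $I$ by replacing every $b_e$ with $u\circ b_e$. Then $I^{\mathbf 1}=I$, and for every $x$

$$2^{-k}\sum_u g_{I^u}(x)=\bar g. \tag{1}$$

A certificate contains, for every $u$, an instance $J_u$ with the scopes of $I$ and the coin tosses of a run of the summary on $J_u$. The verifier checks that $J_u$ differs from $I^u$ in at most $\delta M$ constraints. It also checks that all $2^k$ runs succeed and return the same string. For small $n$ it rejects.

**Soundness.** Suppose the verifier accepts. For all $x$ and $u$,

$$g_{I^u}(x)\le g_{J_u}(x)+\delta\|g\|_\infty\le D\,g_{J_{\mathbf 1}}(x)+\delta+\delta\|g\|_\infty\le D\,g_I(x)+\delta+(D+1)\delta\|g\|_\infty .$$

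Average over $u$ and use (1).

**Completeness.** Fix the scopes. By the pigeonhole principle, some string is a possible output for a set $W$ of sign choices of measure at least $e^{-\delta^2M/2}$. Let $f(b)$ be the least number of constraints whose signs must be changed to move $b=(b_1,\dots,b_M)$ into $W$. Since $f=0$ on $W$, Fact 2.1 gives

$$e^{-\delta^2M/2}\le e^{-2(\mathbb Ef)^2/M}.$$

Hence $\mathbb Ef\le\delta M/2$. By Fact 2.1 again, $\Pr[f>\delta M]\le e^{-\delta^2M/2}$.

The signs of each $I^u$ are uniform. So all the required $J_u$ exist in $W$, except with probability $2^ke^{-\delta^2M/2}$. □

A reduction may output numbers with many digits, so it is not yet a summary. Rounding corrects this.

Call a polynomial-time map $I\mapsto A_I$ an *$l_p$-encoding of $g$ in dimension $d=d(n)\ge n$* if it has two properties:

- $A_I$ is an integer matrix with $O(M)$ rows, $d$ columns and entries of size $O(1)$;
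- there are vectors $v(x)\in\{\pm1\}^d$, independent of $I$, such that $\|A_Iv(x)\|_p^p=M\,g_I(x)$.

**Corollary 3.3.** *Suppose that $g$ has an $l_p$-encoding in dimension $d$, and that there is an errorless reduction for $l_p$ with distortion $D$ and dimension $m=O(d^C)$. Let $M=\Omega(d^a)$ with $a>C+1$. Then for every $\zeta>0$ the property $\min_xg_I(x)\ge\bar g/D^p-\zeta$ has short certificates.*

**Proof.** Run the reduction on $A_I$. Round the entries of its output $B$ down to multiples of $1/d$, and return the rounded matrix.

Every entry in column $i$ of $B$ has size at most $D\|A_Ie_i\|_p=O(M)$. So the number of possible results is $\exp(O(md\log(Md)))=\exp(o(M))$.

Suppose that outputs $B$ and $B'$ for $I$ and $I'$ have the same rounding. Then every coordinate of $(B-B')v(x)$ has size at most 1, and so

$$\|A_Iv(x)\|_p\le\|B'v(x)\|_p+m^{1/p}\le D\|A_{I'}v(x)\|_p+m^{1/p}.$$

Since $m=o(M)$ and $g$ is bounded, this gives $g_I(x)\le D^pg_{I'}(x)+o(1)$, uniformly in $x$, $I$ and $I'$.

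We therefore have a $(D^p,\delta)$-summary for every fixed $\delta>0$ and all large $n$. Apply Lemma 3.2 with $\delta$ small enough. □

## 4. BOUNDED INDEPENDENCE

In this section we prove Theorem 1.6.

A function on the cube has *order above $K$* if it is orthogonal to all polynomials of degree at most $K$. Equivalently, its Fourier expansion contains only monomials of degree greater than $K$. Orders add for products of functions of disjoint sets of variables. More precisely, if some of the factors have orders above $K_1,\dots,K_r$ (with $r\ge1$), then the product has order above $K_1+\dots+K_r$, whatever the other factors are.

On $\{\pm1\}^k$, let $S(y)=k^{-1/2}\sum_iy_i$. Let $\nu$ be the probability measure with density $|S|/\mathbb E|S|$. The first lemma provides one test function for each scale. Its essential feature is that $\kappa$ does not depend on the number of scales.

**Lemma 4.1.** *There is an absolute constant $\kappa\in(0,1)$ such that, for every $J$, there are integers $k,K_1,\dots,K_J\ge1$ and real functions $h_1,\dots,h_J$ on $\{\pm1\}^k$ with the following properties:*

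(a) $\sum_s|h_s|\le1$ *everywhere;*

(b) $h_s$ *has order above $K_s$;*

(c) $\mathbb E_\nu h_s\ge\kappa/K_s$;

(d) $\mathbb E_\nu h_s\ge\kappa\,\mathbb E_\nu|h_s|$.

**Proof.** We dilate one fixed function, and then remove the small low-degree part of each dilate.

**The profile.** Let $U$ be the sum of four independent uniform variables on $[-1,1]$. Define

$$\psi(x)=\Big(\frac{\sin x}{x}\Big)^4(\cos6x-\cos5x)=\mathbb E_U\big[\cos((6+U)x)-\cos((5+U)x)\big]. \tag{2}$$

All frequencies in (2) lie in $[1,10]$. Also $|\psi(x)|\le\min(|x|,2x^{-4})$. Summing two geometric series gives

$$\sum_{i\in\mathbb Z}|\psi(2^ix)|\le2+\tfrac{32}{15}<5 . \tag{3}$$

Put $a_1=(2\pi)^{-1/2}\int|x|\psi(x)\,dx$ and $a_2=(2\pi)^{-1/2}\int|x||\psi(x)|\,dx<\infty$. As $\epsilon\to0$,

$$\int|x|e^{-\epsilon|x|}\cos(\theta x)\,dx=\frac{2(\epsilon^2-\theta^2)}{(\epsilon^2+\theta^2)^2}\longrightarrow-\frac2{\theta^2},$$

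uniformly for $\theta\in[1,10]$. By (2) and dominated convergence,

$$\sqrt{2\pi}\,a_1=2\,\mathbb E_U\big[(5+U)^{-2}-(6+U)^{-2}\big]>0 .$$

**The scales.** Let $Z$ be a standard Gaussian variable. A change of variables shows that $\omega^2\,\mathbb E[|Z|\psi(\omega Z)]\to a_1$ as $\omega\to\infty$, and that $\omega^2\,\mathbb E[|Z||\psi(\omega Z)|]\le a_2$.

Fix an integer $s_0\ge2$ such that all $\omega\ge2^{s_0}$ satisfy

$$\omega^2\,\mathbb E[|Z|\psi(\omega Z)]\ge\tfrac34a_1\qquad\text{and}\qquad 2e^{-\omega^2/32}\le\min(1,a_1/4)\,\omega^{-2}. \tag{4}$$

This choice does not depend on $J$. For $s\in[J]$, put

$$\omega_s=2^{s_0+s},\qquad K_s=\omega_s^2/16,\qquad f_s=\psi(\omega_sS).$$

The functions $|x|\psi(\omega_sx)$ are bounded and continuous. By the central limit theorem we can choose $k\ge(10\,\omega_J)^2$ so that, for all $s\in[J]$,

$$\mathbb E[|S|f_s]\ge\frac{a_1}{2\omega_s^2},\qquad\mathbb E[|S||f_s|]\le\frac{2a_2}{\omega_s^2}. \tag{5}$$

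**The low-degree part.** Let $\theta\in[\omega_s,10\,\omega_s]$. We have

$$e^{i\theta S}=\prod_{j=1}^k\big(\cos(\theta/\sqrt k)+i\,y_j\sin(\theta/\sqrt k)\big).$$

So the Fourier weight of $e^{i\theta S}$ on degrees at most $K_s$ equals $\Pr[X\le K_s]$, where $X$ is binomial with parameters $k$ and $\sin^2(\theta/\sqrt k)$. Since $\theta/\sqrt k\le1$, the mean of $X$ is at least $\omega_s^2/2$. Therefore

$$\Pr[X\le K_s]\le e^{K_s}\,\mathbb Ee^{-X}\le e^{K_s-\mathbb EX/2}\le e^{K_s-\omega_s^2/4}.$$

Let $Q$ be a real polynomial of degree at most $K_s$. By (2), the Cauchy–Schwarz inequality and Fact 2.2,

$$|\mathbb E[f_sQ]|\le2e^{K_s/2-\omega_s^2/8}\cdot e^{K_s}\,\mathbb E|Q|=2e^{-\omega_s^2/32}\,\mathbb E|Q| .$$

By the Hahn–Banach theorem, the functional $Q\mapsto\mathbb E[f_sQ]$ extends to all of $L_1$ with the same bound. Thus there is a function $r_s$ with $\|r_s\|_\infty\le2e^{-\omega_s^2/32}$ such that $f_s-r_s$ has order above $K_s$.

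Set $h_s=(f_s-r_s)/6$. Then (b) holds. Property (a) follows from (3), because (4) gives $\sum_s\|r_s\|_\infty\le1$. Finally, (4), (5), $\mathbb E|S|\le1$ and $a_1\le a_2$ give

$$\mathbb E[|S|h_s]\ge\frac{a_1}{24\,\omega_s^2},\qquad\mathbb E[|S||h_s|]\le\frac{a_2}{2\,\omega_s^2}.$$

So (c) and (d) hold with $\kappa=\min\big(a_1/384,\ a_1/(12a_2)\big)$. □

The second lemma recognizes biased bits with a bounded function of high order.

**Lemma 4.2.** *There is an absolute constant $\beta>0$ such that, for every $q\ge1$, there is a function $H_q:\{\pm1\}^q\to[-1,1]$ of order above $\beta q$ with*

$$H_q(z)\ge1-2e^{-\kappa^2q/16}\qquad\text{whenever }\sum_iz_i\ge\kappa q/2 .$$

**Proof.** Let $\phi$ be the indicator of the event $\sum_iz_i\ge\kappa q/2$. By Hoeffding's inequality, every Fourier coefficient of $\phi$ has size at most $\mathbb E\phi\le e^{-\kappa^2q/8}$.

Choose $\beta$ so that $\sum_{i\le\beta q}\binom qi\le e^{\kappa^2q/16}$ for all $q$. The part $\phi_0$ of $\phi$ of degree at most $\beta q$ then satisfies $\|\phi_0\|_\infty\le\xi$, where $\xi=e^{-\kappa^2q/16}$. Take $H_q=(\phi-\phi_0)/(1+\xi)$. □

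**Proof of Theorem 1.6.** Apply Lemma 4.1 with $J=\lceil2\Lambda/(\beta\kappa)\rceil$. Put $\pi_s=\mathbb E_\nu|h_s|$. By (c), we have $\pi_sK_s\ge\kappa$.

Write $y=(y^1,\dots,y^t)$ with $y^j\in\{\pm1\}^k$. Given $y$, label the blocks independently, as follows. Block $j$ receives *type* $\tau_j=s$ with probability $|h_s(y^j)|$, and in that case its *bit* is $z_j=\operatorname{sign}h_s(y^j)$. With the remaining probability it receives type 0 and no bit. This is possible by (a).

Let $V_s=\{j:\tau_j=s\}$, and define

$$H=\begin{cases}\displaystyle\prod_{s=1}^JH_{|V_s|}(z_{V_s})&\text{if }|V_s|\ge\pi_st/2\text{ for all }s\in[J],\\[2mm]0&\text{otherwise.}\end{cases}$$

Let $h(y)=\mathbb E[H\mid y]$. Clearly $|h|\le1$.

**Independence.** Expand each $H_{|V_s|}$ in its Fourier series. This writes $h$ as a linear combination of the functions

$$\prod_{j\in Y}h_{\tau_j}(y^j)\ \prod_{j\notin Y}\Pr[\text{block }j\text{ has type }\tau_j\mid y^j].$$

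Here $\tau$ ranges over the type vectors with $|V_s|\ge\pi_st/2$ for all $s$. The set $Y\subset\bigcup_sV_s$ satisfies $|Y\cap V_s|>\beta|V_s|$ for all $s$. By (b), each such function has order above

$$\sum_{s=1}^J|Y\cap V_s|\,K_s\ \ge\ \frac{\beta t}2\sum_{s=1}^J\pi_sK_s\ \ge\ \frac{\beta\kappa Jt}2\ \ge\ \Lambda t .$$

So $h$ has order above $\Lambda t$. Hence $1-h$ is the density of a $\Lambda t$-wise uniform distribution $\mu$.

**Contraction.** The measure with density $|F|/\mathbb E|F|$ is the product measure $\nu^t$. Therefore

$$\mathbb E_\mu|F|=\big(1-\mathbb E_{\nu^t}h\big)\,\mathbb E|F| . \tag{6}$$

Draw $y$ from $\nu^t$. The labels of the blocks are now independent and identically distributed. The variable $\mathbf 1[\tau_j=s]$ has mean $\pi_s$. By (d), the variable $\mathbf 1[\tau_j=s]\,(z_j-\kappa/2)$ has mean at least $\kappa\pi_s/2$.

By Hoeffding's inequality, with probability $1-e^{-\Omega(t)}$ all $s\in[J]$ satisfy

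$$|V_s|\ge\pi_st/2\qquad\text{and}\qquad\sum_{j\in V_s}z_j\ge\kappa|V_s|/2 .$$

The implied constants depend only on $\Lambda$. On this event, Lemma 4.2 gives $H\ge1-e^{-\Omega(t)}$. Off this event, $H\ge-1$. Thus $\mathbb E_{\nu^t}h\ge1-e^{-ct}$ for some $c>0$ and all large $t$, and (6) completes the proof. □

We will need a predicate that supports a $K$-wise uniform distribution exactly. The following argument is in the spirit of Austrin and Håstad [2].

**Claim 4.3.** *If a $4K$-wise uniform distribution $\mu$ satisfies $\mu(P)>1-9^{-K}/4$, then $P$ supports a $K$-wise uniform distribution.*

**Proof.** Suppose not. Map each $y\in P$ to the vector of its nonconstant multilinear monomials of degree at most $K$. The origin is outside the convex hull of these vectors. A separating hyperplane gives a polynomial $Q$ of degree at most $K$ that is positive on $P$, with $\mathbb EQ=0$ and $\mathbb EQ^2=1$.

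The first four moments of $Q$ are the same under $\mu$ as under the uniform distribution. So Hölder's inequality and Fact 2.2 give $\mathbb E_\mu|Q|\ge(\mathbb E_\mu Q^4)^{-1/2}\ge3^{-K}$.

Since $\mathbb E_\mu Q=0$, the negative part of $Q$ has $\mu$-mean at least $3^{-K}/2$. It vanishes on $P$, so by Cauchy–Schwarz this mean is at most $(1-\mu(P))^{1/2}$. This contradicts the assumption. □

## 5. THE REDUCTIONS

**Proof of Theorem 1.3.** Fix any $\gamma>0$. We construct, for arbitrarily large $K$, a predicate that violates Hypothesis 1.2 with this $\gamma$.

**The predicate.** Apply Theorem 1.6 with $\Lambda=4\lceil(C+2)/\gamma\rceil$. Take any $t$ large enough that $\mathbb E_\mu|F|\le\mathbb E|F|/(8D)$, and let $K=\Lambda t/4$. On $R$ disjoint copies of the variables of $F$, define

$$g\big(y^{(1)},\dots,y^{(R)}\big)=\sum_{i=1}^R\big|F(y^{(i)})\big|,\qquad P=\{g\le\bar g/(4D)\}.$$

The product measure $\mu^R$ is $4K$-wise uniform, and under it $g$ has mean at most $\bar g/(8D)$. By the law of large numbers, $\mu^R(P)\to1$ as $R\to\infty$. Fix $R$ so large that Claim 4.3 applies. Then $P$ supports a $K$-wise uniform distribution.

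**The encoding.** Let $d=n^t$ and $v(x)=x^{\otimes t}$. Substitute $b_e\circ x_{T_e}$ into $g$. The $i$-th copy of $F$ becomes

$$\prod_{j=1}^t\langle a_{e,i,j},x\rangle=\big\langle a_{e,i,1}\otimes\dots\otimes a_{e,i,t},\ v(x)\big\rangle,$$

where the vectors $a_{e,i,j}\in\{-1,0,1\}^n$ are read off from the constraint. Let $A_I$ have these $RM$ tensors as its rows. Then $\|A_Iv(x)\|_1=M\,g_I(x)$, so this is an $l_1$-encoding of $g$.

**The certificates.** We have $M=\lceil n^{\gamma K}\rceil\ge d^{C+2}$. By Corollary 3.3, the property $\min_xg_I(x)\ge\bar g/(2D)$ has short certificates.

An assignment that violates a fraction $f$ of the constraints satisfies $g_I(x)\le\bar g/(4D)+f\|g\|_\infty$. So the certificates prove that the value is at most $1-\eta$, where $\eta=\bar g/(4D\|g\|_\infty)>0$. □

For the other two theorems we encode an arbitrary predicate with linear forms, at the cost of an additive constant. For $p=1$ and a clause with $\sigma$ true literals out of $k$, the identity

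$$|\sigma-1|+|k-\sigma|=k-1+2\cdot\mathbf 1[\sigma=0]$$

already does this. The general case is as follows.

**Lemma 5.1.** *Let $p\ge1$ not be an even integer, let $P\subset\{\pm1\}^k$, and let $\eta>0$. There are an integer matrix $G$ with $k+1$ columns and numbers $\lambda>0$ and $\alpha\ge0$ such that $g(y)=\|G(1,y)\|_p^p$ satisfies*

$$\big|\,g(y)/\lambda-\alpha-\mathbf 1[y\notin P]\,\big|\le\eta/4\qquad\text{for all }y .$$

*Consequently, if $\min_xg_I(x)\ge\bar g-\lambda\eta/2$, then $I$ has value at most $\bar P+\eta$.*

**Proof.** For $a\in\mathbb R^{k+1}$ put $\phi_a(y)=|\langle a,(1,y)\rangle|^p$. We first show that these functions span all functions on the cube.

Suppose $\sum_yc_y\phi_a(y)=0$ for every $a$. The hyperplanes $(1,y)^\perp$ are distinct. Near a point $a$ lying on exactly one of them, all other terms are smooth functions of $a$. The function $|\cdot|^p$ is not smooth at 0, so the remaining coefficient vanishes. Hence all $c_y$ are zero, which proves the spanning claim.

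Write $\mathbf 1[y\notin P]=\sum_jc_j\phi_{a_j}(y)$. The sum of $\phi_a$ over all sign changes $a$ of the last $k$ coordinates of $a_j$ is a constant function. Add $|c_j|$ times this sum for every $j$. This expresses $\alpha+\mathbf 1[y\notin P]$, for some $\alpha\ge0$, as a nonnegative combination of functions $\phi_a$. Absorb the coefficients into the vectors, approximate the vectors by rational ones, and clear denominators. This gives $G$ and $\lambda$.

For the last statement, note that $\bar g/\lambda\ge\alpha+1-\bar P-\eta/4$. The fraction of constraints violated by $x$ is at least $g_I(x)/\lambda-\alpha-\eta/4$, which is at least $1-\bar P-\eta$. □

**Proof of Theorem 1.4.** Take $G$ and $g$ from Lemma 5.1. Let $d=n+1$ and $v(x)=(1,x)$. For each constraint, include in $A_I$ the rows of the linear map

$$(x_0,x)\mapsto G\,(x_0,\ b_e\circ x_{T_e}).$$

This is an $l_p$-encoding of $g$. Choose $\epsilon,\zeta>0$ such that $\bar g/(1+\epsilon)^p-\zeta\ge\bar g-\lambda\eta/2$. Corollary 3.3 and Lemma 5.1 now give the certificates. □

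**Proof of Theorem 1.5.** Use the same encoding, with the zero rows of $G$ deleted. Fix $\epsilon,\delta\in(0,1)$ so small that the bound of Lemma 3.2, with $D=1+\epsilon$, is at least $\bar g-\lambda\eta/2$. It suffices to construct a $(1+\epsilon,\delta)$-summary.

Let $m=\Theta(n^C)$ bound the number of nonzero weights. Let the integer $L$ bound $|\langle a,v(x)\rangle|^p$ over all rows $a$ and all $x$. The constants in this proof do not depend on $\Delta$.

Once the scopes are fixed, a row is determined by a constraint, its sign vector, and a row of $G$. So all rows come from a fixed list of $E=O(M)$ candidates. Run the row selection algorithm, and round each weight down to a multiple of $\delta M/(Lm)$. Return the rounded weight vector, indexed by the candidates.

Rounding lowers $\sum_iw_i|(A_Iv(x))_i|^p$ by at most $\delta M$. Hence equal outputs imply $g_I\le(1+\epsilon)g_{I'}+\delta$.

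It remains to count the outputs. A nonzero integer row $a$ satisfies $|\langle a,v(x)\rangle|\ge1$ for at least half of all $x$. Also $\mathbb E_xg_I(x)=\bar g$. Averaging the guarantee of the algorithm over $x$ therefore gives $\sum_iw_i\le4M\bar g$.

An output is thus described by a nonnegative integer vector of length $E$ with sum at most $X=\lceil4\bar gLm/\delta\rceil=\Theta(n^C)$. The number of such vectors is

$$\binom{E+X}{X}\le\Big(\frac{e(E+X)}{X}\Big)^X=\exp\big(O(n^C\log\Delta)\big).$$

This is at most $e^{\delta^2M/2}$ when $M=\lceil\Delta n^C\rceil$ and $\Delta$ is a large enough constant. □

**Remark 5.2.** The proof of Theorem 1.3 is specific to $p=1$. If $\nu$ had density proportional to $|S|^p$, then $\pi_sK_s$ would be of order $\omega_s^{1-p}$ for $1<p<2$. The sum over scales would then stay bounded. We do not know whether constant distortion in polynomial dimension can be achieved deterministically in that range, or whether Theorem 1.3 follows from Hypothesis 1.1 alone.

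Finally, an *$\epsilon$-approximation* of a finite multiset in $\mathbb R^d$ is a nonempty submultiset that reproduces, up to an additive $\epsilon$, the fraction of points in every halfspace.

**Corollary 5.3.** *Suppose that, for some $C$ and every $\epsilon>0$, an errorless algorithm computes $\epsilon$-approximations of size $O_\epsilon(d^C)$. Then, for every $k$, random $k$-SAT with $\lceil n^{C+1}\rceil$ clauses has short certificates of unsatisfiability.*

**Proof.** Represent a clause by its signed indicator vector $a\in\{-1,0,1\}^n$. An assignment $x$ falsifies the clause exactly when $a$ lies in the halfspace $\langle a,x\rangle\le-k$.

Let $g$ be the indicator of the falsifying pattern, and let $\delta=2^{-k-2}$. Two formulas with the same $(\delta/2)$-approximation satisfy $g_I\le g_{I'}+\delta$. There are only $\exp(O(n^C\log n))$ possible approximations, so we have a $(1,\delta)$-summary.

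By Lemma 3.2, there are short certificates that every assignment falsifies at least a fraction $2^{-k}-3\delta>0$ of the clauses. □

## 6. REFERENCES

[1] S. R. Allen, R. O'Donnell, and D. Witmer. How to refute a random CSP. *FOCS*, 2015.

[2] P. Austrin and J. Håstad. Randomly supported independence and resistance. *SIAM J. Comput.*, 2011.

[3] B. Barak, G. Kindler, and D. Steurer. On the optimality of semidefinite relaxations for average-case and generalized constraint satisfaction. *ITCS*, 2013.

[4] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

[5] V. Bhattiprolu. Inapproximability of L1→L2 subspace distortion. arXiv:2611.22531, 2026.

[6] J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. *Acta Math.*, 1989.

[7] B. Chazelle and J. Matoušek. On linear-time deterministic algorithms for optimization problems in fixed dimension. *J. Algorithms*, 1996.

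[8] Y. Chen and J. Li. Hardness of range avoidance and remote point for restricted circuits via cryptography. *STOC*, 2024.

[9] R. Chhaya, A. Dasgupta, D. Feldman, and S. Shit. Deterministic coreset for Lp subspace. arXiv:2601.00361, 2026.

[10] M. B. Cohen and R. Peng. $l_p$ row sampling by Lewis weights. *STOC*, 2015.

[11] F. Dai and E. Kosov. Weighted empirical approximation of $L_p$ norms for $p\in(1,2)$. arXiv:2612.02223, 2026.

[12] A. Daniely and S. Shalev-Shwartz. Complexity theoretic limitations on learning DNF's. *COLT*, 2016.

[13] H. Dell and D. van Melkebeek. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. *J. ACM*, 2014.

[14] U. Feige. Relations between average case complexity and approximation complexity. *STOC*, 2002.

[15] U. Feige, J. H. Kim, and E. Ofek. Witnesses for non-satisfiability of dense random 3CNF formulas. *FOCS*, 2006.

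[16] L. Fortnow and R. Santhanam. Infeasibility of instance compression and succinct PCPs for NP. *J. Comput. Syst. Sci.*, 2011.

[17] V. Guruswami, P. K. Kothari, and P. Manohar. Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random. *STOC*, 2022.

[18] S. Hirahara and R. Santhanam. On the average-case complexity of MCSP and its variants. *CCC*, 2017.

[19] R. Ilango, J. Li, and R. R. Williams. Indistinguishability obfuscation, range avoidance, and bounded arithmetic. *STOC*, 2023.

[20] P. Indyk. Uncertainty principles, extractors, and explicit embeddings of L2 into L1. *STOC*, 2007.

[21] P. K. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.

[22] Y. Li, R. Wang, and D. P. Woodruff. Tight bounds for the subspace sketch problem with applications. *SIAM J. Comput.*, 2021.

[23] N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *FOCS*, 1994.

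[24] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[25] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[26] H. Ren, Y. Wang, and Y. Zhong. Hardness of range avoidance and proof complexity generators from demi-bits. *ITCS*, 2026.

[27] W. Rudin. Trigonometric series with gaps. *J. Math. Mech.*, 1960.

[28] G. Schechtman. More on embedding subspaces of $L_p$ in $l_r^n$. *Compositio Math.*, 1987.

[29] G. Schechtman. Tight embedding of subspaces of $L_p$ in $l_p^n$ for even $p$. *Proc. Amer. Math. Soc.*, 2011.

[30] A. A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM J. Comput.*, 2013.

[31] M. Talagrand. Embedding subspaces of $L_1$ into $l_1^N$. *Proc. Amer. Math. Soc.*, 1990.
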